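# THE HARMONIC MEAN OF THE NORM-FREE STEP SIZES IN AN INERTIAL VISCOSITY METHOD FOR SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity method of Xiao and Wang chooses its step sizes without using an operator norm or a demicontractivity constant. We ask whether the step sizes nevertheless find these quantities. We take power-type parameters and assume that the residual mapping has a linearization $B$ at the limit, with remainder quadratic in the residual, where $B$ has closed range or is normal and sectorial. Let $\tau^*$ be the largest number for which $I-\tau^*B$ is nonexpansive. On every infinite run, the harmonic means of the step sizes have lower limit at least $\tau^*$. With randomized viscosity parameters they converge to $\tau^*$ almost surely, provided the viscosity term excites a unimodular spectral point of $I-\tau^*B$ other than $1$ (an eigenvalue, unless $B$ is normal). In finite dimensions, the existence of such an eigenvalue is also necessary. No symmetry of $B$ is required.

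**Keywords.** Demicontractive mappings; Edge of stability; Split common fixed point problem; Variable step size.

## 1. Introduction

Throughout, $\mathscr H_1$ and $\mathscr H_2$ are real Hilbert spaces, $A:\mathscr H_1\to\mathscr H_2$ is bounded and linear, and $U$, $V$ are self-mappings of $\mathscr H_1$, $\mathscr H_2$. The split common fixed point problem is to

$$\text{find } x\in Fix(U)\text{ with }Ax\in Fix(V).\tag{1.1}$$

It was posed in 2009 by Censor and Segal [2], whose algorithm uses a constant step in $(0,2/\|A\|^2)$. Moudafi [6] treated demicontractive mappings, for which the admissible range also depends on the demicontractivity constant.

In 2018, Wang and Xu [7] avoided the norm of $A$ by moving along the residual $G=I-U+A^*(I-V)A$ with the step size

$$\tau_n=\rho_n/\|Gx_n\|,\tag{1.2}$$

where $\rho_n\to0$ is prescribed. In 2022, Xiao and Wang [8] combined this rule with viscosity and inertia and obtained strong convergence for demicontractive mappings. Their theorem does not say how large the quotient (1.2) is. This suggests a question: *do these step sizes recover the constants that they were designed to avoid?*

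The closest work known to us concerns the "edge of stability" of gradient descent [3]. Arora, Li and Panigrahi [1, Theorem 3.1] studied (1.2) with constant $\rho_n$, for a symmetric positive definite matrix $G$ whose largest eigenvalue is simple. Unless the leading component vanishes at some step, their iterates approach a 2-cycle, so $1/\tau_n+1/\tau_{n+1}\to\|G\|$. They also treated smooth losses, using a small constant step length and random perturbations. Experiments in other norms appear in [4], and Josz [5] studied which minimizers are selected when the step lengths decrease. All of these works concern gradients, whereas the residual of a demicontractive mapping is usually not a gradient.

We study the question for power-type parameters and for residuals with a linearization $B$ as in $(A_5)$ below. The relevant constant is the largest $\tau^*$ for which $I-\tau^*B$ is nonexpansive. It equals $2/\|A\|^2$ for the equation $Ax=b$, and $1-k$ for a single linear mapping with sharp demicontractivity constant $k$.

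Theorem 3.2 shows that $\tau^*$ is an asymptotic lower bound for the harmonic mean of the step sizes. Theorem 3.3 shows that it is the limit, for random viscosity parameters and under a spectral condition. In finite dimensions this gives an exact criterion (Corollary 3.5). The results allow vanishing step lengths and non-normal operators. For normal sectorial operators, they also allow continuous spectrum and non-closed range.

From [1] we borrow the ideas of bounding spectral components separately and of following the leading component between steps with small residual. The argument of [1] uses the fact that a large residual is eventually always followed by a small one, which fails without symmetry. We replace it by inequality (3.3), valid for every cocoercive linear operator.

## 2. Preliminaries

We write $\mathbf M_N(a_n)=\frac1N\sum_{n=1}^Na_n$ and $a^\pm=\max\{\pm a,0\}$. Spectral notions refer to the complexification. If $B$ is normal with spectral resolution $E$, the spectral measure of a vector $w$ is $\|E(\cdot)w\|^2$.

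**Definition 2.1.** A mapping $U$ with fixed points is *$k$-demicontractive*, $k\in[0,1)$, if $\langle x-Ux,x-p\rangle\ge\frac{1-k}2\|x-Ux\|^2$ for all $x$ and all $p\in Fix(U)$. We call $I-U$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x=Ux$.

**Definition 2.2.** A bounded linear operator $B\neq0$ is *cocoercive* if $\|Bh\|^2\le\Lambda\langle Bh,h\rangle$ for some $\Lambda>0$ and all $h$. We always take the least such $\Lambda$, so $\tau^*=2/\Lambda$ is the largest $\tau$ with $\|I-\tau B\|\le1$. Put

$$\mathcal C=\{\lambda\neq0:\ |1-\tau^*\lambda|=1\}.$$

A vector $w$ *excites* $B$ if there is $\lambda^*\in\mathcal C$ such that either

(a) $\lambda^*$ is an eigenvalue of $B$ whose eigenspace is not orthogonal to $w$; or

(b) $B$ is normal and $\lambda^*$ lies in the support of the spectral measure of $w$.

Suppose that $\Lambda=1$, and put $T=I-2B$ and $\Phi(z)=z-Bz/\|z\|$. Since $\|T\|\le1$, we have $\|I-B\|\le1$, $\|tI-B\|\le1-t$ for $0\le t\le\frac12$, and $|\lambda|^2\le\operatorname{Re}\lambda$ on $\sigma(B)$. An eigenvector of $T$ with unimodular eigenvalue is also an eigenvector of $T^*$. Hence $\ker B=\ker B^*$, and the eigenspace in (a) reduces $B$. Expanding the squares gives

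$$\|Td\pm cd\|^2+c\|Td\mp d\|^2\le(1+c)^2\qquad(\|d\|=1,\ c\ge0).\tag{2.1}$$

**Lemma 2.3.** *Let $\Lambda=1$, let $w$ excite $B$, and put $m=\operatorname{Re}\lambda^*\in(0,1]$. For all $\gamma,\delta\in(0,1)$ there is an orthogonal projection $P$, commuting with $B$, such that $PBw\ne0$ and:*

*(i) $\|(I-B/t)\xi\|\ge e^{-\gamma}\big(\frac{1-t}t\big)^m\|\xi\|$ for $\xi\in\operatorname{ran}P$ and $0<t\le1-\delta$;*

*(ii) $\|(I-B/t')(I-B/t)\xi\|\ge e^{-2\gamma}\|\xi\|$ for $\xi\in\operatorname{ran}P$, $0<t\le\frac12$ and $0<t'\le\|(tI-B)(I-P)\|$;*

*(iii) $\|P\Phi(\Phi(z))\|\ge e^{-2\gamma}\|Pz\|$ if $0<\|z\|\le\frac12$ and $\Phi(z)\ne0$.*

*Proof.* In (iii), put $t=\|z\|$ and $t'=\|\Phi(z)\|$. Then $t+t'\le1$ in both (ii) and (iii). Since $|\lambda^*|^2=m$, the weighted AM–GM inequality gives

$$|1-\lambda^*/t|^2=1-m+m\Big(\frac{1-t}t\Big)^2\ge\Big(\frac{1-t}t\Big)^{2m}\qquad(0<t<1).$$

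In case (a), let $P$ project onto the eigenspace. In case (b) with $\lambda^*\notin\mathbb R$, let $P$ be the spectral projection of the disc with centre $\lambda^*$ and radius $(1-e^{-\gamma})|\operatorname{Im}\lambda^*|$. In both cases (i) holds for all $t\in(0,1)$. It implies (ii) and (iii), because $(1-t)(1-t')\ge tt'$.

There remains case (b) with $\lambda^*=1$. Let $P=E(\Sigma)$, where $\Sigma=\{\lambda\in\sigma(B):|\lambda|\ge s\}$ and $s<1$ is close to $1$. On $\Sigma$ we have $|1-\lambda|^2\le1-s^2$, which gives (i). Put

$$p(\lambda)=(1-\lambda/t)(1-\lambda/t'),\qquad \varrho=|\lambda-t|,\qquad R=\sqrt{t^2+(1-2t)s^2}.$$

Then $t\le R\le\min\{s,1-t\}$, and $\varrho\le R$ on $\sigma(B)\setminus\Sigma$. If $t'\le R$, then on $\Sigma$

$$|p|\ge\frac{(s-t)(s-R)}{tR}=\frac{(s-t)(2s^2-t)}{R(s+R)}\ge\frac{(s-t)(2s^2-t)}{(1-t)(2-t)}.$$

The last quotient tends to $1$ as $s\to1$, uniformly in $t\le\frac12$. This proves (ii), and also (iii) when $t'\le R$.

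Now let $t'>R$ in (iii), and let $\mu$ be the spectral measure of $z$. The function $\varrho^2-t'^2$ has $\mu$-integral zero and is negative off $\Sigma$. Its integral over $\Sigma$ is therefore nonnegative. Moreover,

$$|p|\ge\frac{\varrho^2-(t'-t)\varrho}{tt'}\ge1+\frac{t+t'}{2tt'^2}(\varrho^2-t'^2),$$

by $2t'\varrho\le\varrho^2+t'^2$. Since $|p|^2\ge2|p|-1$, we obtain $\int_\Sigma|p|^2d\mu\ge\mu(\Sigma)$. □

**Lemma 2.4.** *Let $(\mathcal F_n)$ be a filtration and $W\ge1$ an integer. If $F_n\in\mathcal F_{n+W}$ and $\mathbb P(F_n\mid\mathcal F_n)\le p$, then almost surely the set of $n$ for which $F_n$ occurs has upper density at most $p$.*

*Proof.* Apply the strong law for bounded martingale differences on each residue class modulo $W$. □

## 3. Main Results

We keep the standing assumptions of [8]:

$(A_1)$ $f:\mathscr H_1\to\mathscr H_1$ is a contraction with constant less than $1/\sqrt2$;

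$(A_2)$ $U$ and $V$ are demicontractive, and $I-U$, $I-V$ are demiclosed at zero;

$(A_3)$ $A$ is bounded and linear;

$(A_4)$ the solution set $\Omega$ of (1.1) is nonempty.

Let $x^*=P_\Omega f(x^*)$ and $w=f(x^*)-x^*$. We add one assumption.

$(A_5)$ There is a bounded linear operator $B\neq0$ such that
$$Gx=B(x-x^*)+O(\|B(x-x^*)\|^2)\quad\text{as }x\to x^*.$$
Either $B$ has closed range, or $B$ is normal and $\operatorname{Re}\lambda\ge c|\lambda|$ on $\sigma(B)$ for some $c>0$.

Apart from the trivial case $G=0$, this covers all affine problems in finite dimensions, and projections $U$, $V$ onto closed affine subspaces with arbitrary $A$. It also covers $C^2$ residuals with $G'(x^*)$ invertible. By [8, (3.1)], $\langle Gx,x-x^*\rangle$ is at least a positive multiple of $\|Gx\|^2$. Thus $B$ is cocoercive, and $\Lambda$, $\tau^*$, $\mathcal C$ are defined.

**Algorithm 3.1** ([8]). *Choose $x_0,x_1\in\mathscr H_1$. For $n\ge1$, put $\omega_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=G\omega_n$. Stop if $y_n=0$. Otherwise set*

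$$\tau_n=\rho_n/\|y_n\|,\qquad x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)(\omega_n-\tau_ny_n).$$

We use the following parameters, which include those of [8, Remarks 3.3 and 3.4]:

$(C_1)$ $\rho_n=(n+1)^{-r}$ and $\beta_n=X_n(n+1)^{-l}$, where $\frac12<r<l\le1$ and $X_n\in[\underline X,1]$ for a constant $\underline X>0$;

$(C_2)$ $0\le\theta_n\le\theta<1$ and $\theta_n\|x_n-x_{n-1}\|=o(\beta_n)$.

By [8, Theorem 3.2], every infinite run then satisfies $x_n\to x^*$, and hence $\omega_n\to x^*$. (The boundedness step of that proof loses a factor $2$. This is avoided by using $\|\omega_n-x^*\|^2\le(1+e_n)(\|x_n-x^*\|^2+e_n)$, where $e_n=\theta_n\|x_n-x_{n-1}\|$.)

Let $H_N=1/\mathbf M_N(1/\tau_n)$ be the harmonic mean of the first $N$ step sizes.

**Theorem 3.2.** *Assume $(A_1)$–$(A_5)$, $(C_1)$ and $(C_2)$. Every infinite run of Algorithm 3.1 has the following properties.*

*(i) $\liminf H_N\ge\tau^*$.*

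*(ii) If $B$ has closed range and $I-\tau^*B$ is an isometry, then $H_N\to\tau^*$.*

*(iii) If $B$ has closed range and $\sigma(B)\cap\mathcal C=\emptyset$, then $\liminf H_N>\tau^*$.*

*Proof.* Dividing $G$ by $\Lambda$ leaves the iterates unchanged and multiplies $\tau_n$ by $\Lambda$. We may therefore take $\Lambda=1$. All indices $n$ below are sufficiently large.

**Step 1. Rescaling.** Put $h_n=\omega_n-x^*$. By $(A_5)$, $Bh_n\ne0$. Define

$$\eta_n=(n+1)^{r-l},\quad z_n=\frac{Bh_n}{\rho_n},\quad t_n=\|z_n\|,\quad d_n=\frac{z_n}{t_n},\quad u_n=1-2t_n,\quad\epsilon_n=\|d_n-Bd_n\|^2.$$

Then $1/\tau_n=t_n(1+o(1))$ and $y_n/\|y_n\|=d_n+O(\|Bh_n\|)$. Hence

$$h_{n+1}=h_n-\rho_n(d_n-g_n),\qquad g_n=\eta_n(X_nw+o(1))+O(\|Bh_n\|).\tag{3.1}$$

Note that $g_n\to0$ and $\rho_n/\rho_{n+1}\le1+1/n$.

**Step 2. The sequence $(t_n)$ is bounded, and $Bz_{n_i}\to0$ implies $t_{n_i}\to0$.**

Suppose first that $B$ has closed range. Then $\|B\xi\|\ge c\|\xi\|$ on $\operatorname{ran}B=(\ker B)^\perp$ for some $c>0$, which gives the second claim. Let $\xi_n$ be the component of $h_n/\rho_n$ in $\operatorname{ran}B$. Since $\langle d_n,\xi_n\rangle\ge t_n\ge c\|\xi_n\|$, (3.1) yields

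$$\|\xi_{n+1}\|\le(1+1/n)\big(\|\xi_n\|^2-c\|\xi_n\|+4\big)^{1/2}.$$

If $\|\xi_n\|\ge8/c$, the right side is at most $(1+1/n)(\|\xi_n\|-c/4)$. This is at most $\|\xi_n\|$, because $\|\xi_n\|=o(n)$. So $(\xi_n)$ and $(t_n)$ are bounded.

Suppose next that $B$ is normal, with $c$ as in $(A_5)$. Fix $0<\kappa<l-r$. For $j\ge0$ put

$$\nu_j=2^{-j},\qquad q_{j,n}=\|E(\{\nu_j/2<|\lambda|\le\nu_j\})z_n\|,$$
$$C_0=2(1/c+2),\qquad Q_n=\max\Big\{n^{-\kappa},\ \sup_j(q_{j,n}-C_0\nu_j)\Big\}.$$

The bands with $\nu_j\le\|Bh_n\|$ together contribute at most $t_n\|h_n\|\le t_n/2$ to $\|z_n\|$. There are $J_n\le1+\log_2(1/\|Bh_n\|)$ other bands, so $t_n\le4C_0+2J_nQ_n$.

If $t_n\le8C_0$, then $Q_n/t_n\ge n^{-\kappa}/(8C_0)$ and $\|g_n\|=O(\eta_n+\rho_n)=o(n^{-\kappa})$. Otherwise $Q_n/t_n\ge1/(4J_n)$, where $J_n=O(\log n)$ and $J_n\|g_n\|\to0$. In both cases, for a fixed $c_1>0$,

$$Q_n/t_n\ge c_1n^{-\kappa},\qquad\|g_n\|=o(Q_n/t_n).$$

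If $q_{j,n}\le\nu_j/c+Q_n/2$, then

$$q_{j,n+1}\le(1+1/n)(q_{j,n}+2\nu_j)\le C_0\nu_j+(1-1/n)Q_n.$$

Otherwise $t_n\ge\nu_j/c$, and $|1-\lambda/t_n|\le1-c\nu_j/(4t_n)$ on the $j$th band. Using $q_{j,n}\ge Q_n/2$, $\nu_j\ge\rho_nq_{j,n}$ and $r+\kappa<1$, we get, for a fixed $c_2>0$,

$$\begin{aligned}q_{j,n+1}&\le(1+1/n)\Big(q_{j,n}-\nu_j\Big(\frac{cq_{j,n}}{4t_n}-\|g_n\|\Big)\Big)\\&\le(1+1/n)(1-c_2\rho_nn^{-\kappa})q_{j,n}\le(1-1/n)q_{j,n}.\end{aligned}$$

Thus $Q_{n+1}\le\max\{(n+1)^{-\kappa},(1-1/n)Q_n\}$, and $Q_n=O(n^{-\kappa})$. The bands with $\nu_j\le\rho_n$ contribute at most $\|h_n\|$, and there are $O(\log n)$ others. Therefore

$$\limsup_n\|E(\{|\lambda|\le s\})z_n\|\le4C_0s\qquad(s>0).$$

Both claims follow.

Since $\rho_n+1/n=o(\eta_n)$, in either case (3.1) now gives

$$z_{n+1}=\Phi(z_n)+\eta_n(X_nBw+o(1)),\qquad 2\Phi(z_n)=Td_n-u_nd_n.\tag{3.2}$$

**Step 3. Limit sequences.** A *limit sequence* $(\bar t_k,\bar\epsilon_k)_{k\in\mathbb Z}$ is a termwise limit of $(t_{n+k},\epsilon_{n+k})_k$ along a subsequence of $n\to\infty$. Limits of shifts of a limit sequence are again limit sequences. Put $\bar u_k=1-2\bar t_k$. Call $k$ *small* if $\bar u_k\ge0$ and *large* otherwise.

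If $k$ is large, then $\bar t_{k+1}\le\bar t_k$ by (2.1) and (3.2). If all sufficiently negative indices were large, some limit sequence would thus have $\bar t_k$ constant and greater than $\frac12$. Then (2.1) would give $Bd_n\to0$ along the corresponding subsequence, contrary to Step 2. So every large index has a small index somewhere before it.

Let $0$ be small and let $1,\dots,j$ be large, with $j\ge1$. Put $u=\bar u_0$ and $v_k=-\bar u_k$. By (2.1), $(1+v_1)^2\le(1+u)^2-4u\bar\epsilon_0$. Hence $u>0$, and the ratios $s_k=v_k/u$ satisfy $0<s_k\le s_1\le1-\bar\epsilon_0$. We claim that

$$s_{k+1}\le\tfrac12s_k(1-s_k)\qquad(1\le k<j).\tag{3.3}$$

Up to $o(1)$, the step at a large index $i$ applies $(T+v_iI)/(1+v_i)$, which is nonexpansive and commutes with $T$. Consequently $2z_{n+k}=p+o(1)$, where $p=Te-ue$ for some vector $e$, depending on $n$, with $\|e\|\le1$. Write $v=v_k$ and $s=s_k$. Then

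$$2(1+v)z_{n+k+1}=Tp+vp+o(1)=T(p+ve)-uve+o(1).$$

Also $\|p\|\to1+v$ and $p+ve=(1-s)p+sTe$, so

$$\begin{aligned}\|p+ve\|^2&=(1-s)\|p\|^2+s\|Te\|^2-s(1-s)u^2\|e\|^2\\&\le(1+v-sv)^2-s(1-s)(u^2-v^2)+o(1).\end{aligned}$$

As $1+v-sv\le1+s$, taking square roots gives

$$(1+v)(1+v_{k+1})\le1+v-sv-\tfrac12uv(1-s)^2+uv.$$

Using $u\le1$, we find

$$(1+v)v_{k+1}\le\tfrac12uv(1-s)(1+s)\le\tfrac12v(1-s)(1+v),$$

which is (3.3). In particular,

$$\sum_ks_k\le s_1+s_1(1-s_1)\le1,\qquad\sum_ks_k^2\le1-\bar\epsilon_0,\qquad s_k\le\tfrac18\ \ (k\ge2).\tag{3.4}$$

Call a small index followed by zero or more consecutive large ones a *block*. Every finite interval $\mathcal I$ consists of a possibly empty string of large indices followed by blocks. So (3.4) gives

$$\sum_{k\in\mathcal I}\bar u_k\ge-1.\tag{3.5}$$

It also shows that $\bar t_{k+1}\ge\frac34$ forces $\bar t_k\le\frac14$. Hence, for all sufficiently large $n$,

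$$t_{n+1}>\tfrac34\ \Longrightarrow\ t_n<\tfrac12.\tag{3.6}$$

Finally, (3.2) shows directly that

$$\bar u_k\ge0,\ \bar\epsilon_k=0\ \Longrightarrow\ \bar u_{k+1}=-\bar u_k,\ \ \bar u_{k+2}=\bar u_k.\tag{3.7}$$

**Step 4. Conclusion.** By (3.5), $\liminf_n\sum_{k=n}^{n+W-1}u_k\ge-1$ for every $W$. Thus $\liminf\mathbf M_N(u_n)\ge0$, which is (i).

Let $B$ have closed range, and put $\Delta=(I-T^*T)^{1/2}$. We have $\xi_{n+1}=\xi_n-d_n+o(1)$ and $\langle B\xi,\xi\rangle=\|B\xi\|^2+\frac14\|\Delta\xi\|^2$. Therefore

$$u_n=\|\xi_{n+1}\|^2-\|\xi_n\|^2+\frac{\|\Delta\xi_n\|^2}{2t_n}+o(1).\tag{3.8}$$

In (ii), $\Delta=0$, and it suffices to average (3.8).

In (iii), $T$ has spectral radius less than $1$ on $\operatorname{ran}B$. Choose $J$ with $\|T^J\xi\|^2\le\frac12\|\xi\|^2$ on that subspace. Iterating $T\xi_n=u_n\xi_n+2t_n\xi_{n+1}+o(1)$ gives

$$\tfrac12\|\xi_n\|^2\le\sum_{j=0}^{J-1}\|\Delta T^j\xi_n\|^2\le C\sum_{j=0}^{J-1}\|\Delta\xi_{n+j}\|^2+o(1).$$

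Since $\|\xi_n\|+\|\xi_{n+1}\|\ge1-o(1)$, averaging (3.8) yields $\liminf\mathbf M_N(u_n)>0$. □

**Theorem 3.3.** *Assume $(A_1)$–$(A_5)$, $(C_1)$ and $(C_2)$, and let $w$ excite $B$. Let the $X_n$ be independent and identically distributed with a bounded density, and let $\theta_n$ be a Borel function of $x_0,\dots,x_n$. Then, for any $x_0,x_1$, almost surely either Algorithm 3.1 stops or*

$$\frac1N\sum_{n=1}^N\Big|\frac1{\tau_n}+\frac1{\tau_{n+1}}-\Lambda\Big|\to0,\qquad\text{and hence}\quad H_N\to\tau^*.\tag{3.9}$$

*If moreover $\Lambda\notin\sigma(B)$, then on these infinite runs $\mathbf M_N(|1/\tau_n-1/\tau^*|)\to0$.*

*Proof.* Keep the preceding notation, and put $D_n=\frac13(u_n^+)^3\epsilon_n$. The main task is to prove

$$\limsup_N\mathbf M_N(u_n+D_n)\le0.\tag{3.10}$$

Fix $\gamma\in(0,1)$. Constants $C_\gamma$ may depend on $\gamma$ and on the data.

**Step 1. A truncated logarithm.** For $\delta\in(0,\frac14)$, put $u_*=1-2\delta$. Let $\chi(x)$ be $\operatorname{artanh}$ of the point of $[-u_*,u_*]$ nearest to $x$. The function $\varphi(x)=\operatorname{artanh}x-x$ is at least $x^3/3$ on $(0,1)$, and $\varphi(x)/x^2$ increases there.

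Consider a block starting at $0$ with $u=\bar u_0>0$, and put $a=\min\{u,u_*\}$. By (3.4), summing over the block gives

$$\sum_k(\chi(\bar u_k)-\bar u_k)\ge\varphi(a)\Big(1-(1-\bar\epsilon_0)\frac{u^2}{a^2}\Big)-2\delta\ge\bar D_0-\varphi(u_*)(u_*^{-2}-1)-4\delta.$$

Fix $\delta$ so small that the right side is at least $\bar D_0-\gamma$. A block with $u=0$ contributes zero. A string of large indices contributes at least $-C_\gamma$, by (3.4). Thus, for every limit sequence and every finite interval $\mathcal I$,

$$\sum_{k\in\mathcal I}\chi(\bar u_k)\ge\sum_{k\in\mathcal I}(\bar u_k+\bar D_k-\gamma)-C_\gamma.\tag{3.11}$$

**Step 2. A potential.** Take $P$ and $m$ from Lemma 2.3, and put $a_n=\|Pz_n\|/\eta_n$. Call $n$ a *peak* if $t_n>1-\delta$. By (3.6), a peak $n$ has $t_{n-1}<\frac12$. Put $b_n=e^{2m\chi(u_{n-1})-\gamma}a_{n-1}$ at peaks, and $b_n=a_n$ elsewhere. Then

$$b_{n+1}\ge e^{2m\chi(u_n)-\gamma}b_n-C_\gamma.$$

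If $n+1$ is a peak, this holds by definition. If neither $n$ nor $n+1$ is a peak, it follows from (3.2), Lemma 2.3(i) and $(1-t_n)/t_n=e^{2\operatorname{artanh}u_n}$. If $n$ is a peak, then $z_{n+1}=\Phi(\Phi(z_{n-1}))+O(\eta_n)$ and $\chi(u_{n-1})+\chi(u_n)\le0$, so Lemma 2.3(iii) applies.

Choose $K=K(\gamma)\ge1$ large, put $\Psi_n=\log\max\{b_n,K\}$, and call $n$ *low* if $b_n<K$. Then $0\le\Psi_n=O(\log n)$, and

$$\Psi_{n+1}-\Psi_n\ge\begin{cases}2m\chi(u_n)-2\gamma,&n\text{ not low},\\0,&n\text{ low}.\end{cases}\tag{3.12}$$

**Step 3. Unlucky indices.** Fix an integer $W\ge2$. From $\hat z_0=z_n$, form the unperturbed orbit $\hat z_{i+1}=\Phi(\hat z_i)$ and the operators $L_i=I-B/\|\hat z_i\|$, as long as $\hat z_i\neq0$. Put

$$S_{n,j}=\frac{P\hat z_j}{\eta_n}+\sum_{i=0}^{j-1}X_{n+i}L_{j-1}\cdots L_{i+1}PBw,\qquad Z_{n,j}=L_{j-1}\cdots L_1PBw,$$

with empty products equal to $I$. Call $n$ *unlucky* if, for some $1\le j\le W$, these vectors are defined and $\|S_{n,j}\|<W^{-3}\|Z_{n,j}\|$.

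The vector $z_n$ depends only on $X_1,\dots,X_{n-1}$. Thus $S_{n,j}=Y+X_nZ_{n,j}$, where $Y$ and $Z_{n,j}$ do not involve $X_n$. Each of the $W$ inequalities confines $X_n$ to an interval of length at most $2W^{-3}$. By Lemma 2.4, unlucky indices almost surely have upper density $O(W^{-2})$.

Let $\mathcal N$ be the set of $n$ for which none of $n-1,\dots,n+W-1$ is unlucky. Its complement has upper density $O(1/W)$.

**Step 4. Growth over a window.** Let $\mathcal E$ denote any bound of the form $C\gamma W+C_\gamma\log W$, with $C$ absolute. We claim that

$$\liminf_{n\in\mathcal N}\Big(\Psi_{n+W}-\Psi_n-2m\sum_{k=n}^{n+W-1}(u_k+D_k)\Big)\ge-\mathcal E.\tag{3.13}$$

Take a subsequence that realizes this lower limit and produces a limit sequence. We may assume that $a_{n+k}\to\bar a_k$ and $b_{n+k}\to\bar b_k$ in $[0,\infty]$ for $0\le k\le W$. We may also assume that the positions $k$ of peaks and low indices are fixed. Taking $j=1$ in Step 3 shows that every $\bar a_k$ is positive.

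Put $\Gamma(i,j)=2m\sum_{k=i}^{j-1}\chi(\bar u_k)$. Call $[i,j]\subset[0,W]$ *good* if

$$\liminf(\Psi_{n+j}-\Psi_{n+i})\ge\Gamma(i,j)-\mathcal E.$$

By (3.11), it is enough to show that $[0,W]$ is good.

By (3.12), $[i,j]$ is good if none of $i,\dots,j-1$ is low. By (3.5) and (3.11), $\Gamma(i,j)\ge-\mathcal E$ always. Stopping at the first low index, where $\Psi$ takes its least possible value, we obtain

$$\liminf(\Psi_{n+j}-\Psi_{n+i})\ge-\mathcal E\qquad(0\le i\le j\le W).\tag{3.14}$$

We may assume that the window contains a low index, so that $\Psi_n$ is bounded. We may then assume that $\Psi_{n+W}$ is bounded too, since otherwise the claim is immediate. By (3.14), every $\bar b_k$ is finite.

Call $k\in[0,W-1]$ a *zero* if $\bar t_k=0$. At a zero, Lemma 2.3(i) and $\bar a_k>0$ give $\bar a_{k+1}=\infty$, so $k+1$ is a peak. We show that successive zeros $k<k'$ satisfy $k'=k+2$.

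In case (a) of Definition 2.2, $k+2$ is not a peak, so $\bar a_{k+2}<\infty$. Since $\bar a_{k+1}=\infty$, (3.2) forces $\bar t_{k+1}=\lambda^*$, and hence $\bar t_{k+1}=1$. The bound $s_1\le1-\bar\epsilon_k$ for this block gives $\bar\epsilon_k=0$. Then (3.7) gives $\bar t_{k+2}=0$.

In case (b), let $\mu$ be a weak limit point of the spectral measures of $d_{n+k}$. Then

$$\bar t_j^{\,2}=\int|\lambda|^2\prod_{k<i<j}|1-\lambda/\bar t_i|^2\,d\mu\qquad(k<j\le k').$$

So $\mu$ is carried by $\{0,\bar t_{k+1},\dots,\bar t_{k'-1}\}$. Let $\lambda_1>0$ be the largest point of its support. If $\mu$ were not a point mass, we would have $\bar t_{k+1}<\lambda_1$. The inequality $\bar t_{j+1}\le\max\{\bar t_j,\lambda_1-\bar t_j\}$ would then give $\bar t_j<\lambda_1$ for all $k<j<k'$, which is impossible. Hence $\mu$ is a point mass, and $\bar t_{k+2}=0$.

If $k_1$ and $k_2$ are the first and last zeros, it follows that $\Gamma(k_1,k_2)=0$. So $[k_1,k_2+1]$ is good, by (3.14). Whether or not there are zeros, at most two intervals $[i,j]$ remain, and on each of them $\bar t_k>0$ for $i\le k<j$.

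Consider such an interval. We may assume that $j-i\ge5$ and that it contains a low index. Then $\limsup\Psi_{n+i}\le\mathcal E$, by (3.14). One of $i,i+1$ is not a peak, so (3.2) gives $\bar a_k<\infty$ for $i<k\le j$. Choose $i'\in\{i+1,i+2\}$ and $j'\in\{j-1,j\}$ so that neither $i'+1$ nor $j'$ is a peak.

The mapping $\Phi$ is Lipschitz away from $0$. The unperturbed orbit of $z_{n+i'}$ therefore stays within $o(1)$ of the true orbit up to time $n+j'$. Since the $a_{n+k}$ are bounded on this range, iteration of (3.2) gives

$$Pz_{n+j'}/\eta_{n+j'}=S_{n+i',j'-i'}+o(1).$$

As $n+i'$ is not unlucky,

$$\bar a_{j'}\ge W^{-3}\Big\|\prod_{i'<k<j'}(I-B/\bar t_k)\,PBw\Big\|.$$

If $k$ is a peak in this product, then $Pd_{n+k-1}\to0$, and so $\bar t_k\le\|(\bar t_{k-1}I-B)(I-P)\|$. Apply Lemma 2.3(ii) to each such pair $(k-1,k)$, and Lemma 2.3(i) to the other factors. We obtain

$$\bar b_{j'}=\bar a_{j'}\ge W^{-3}e^{\Gamma(i'+1,j')-\gamma W}\|PBw\|.$$

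Together with (3.14), this shows that $[i,j]$ is good. Adding the estimates for at most three intervals proves (3.13).

**Step 5. Conclusion.** For $n\notin\mathcal N$, the expression in (3.13) is at least $-C_\gamma W$. Average over all $n\le N$ and use $\Psi_n=O(\log n)$. This gives

$$2mW\limsup_N\mathbf M_N(u_n+D_n)\le\mathcal E.$$

Divide by $W$, let $W\to\infty$, and then let $\gamma\to0$ along a sequence. Only countably many null sets are involved, so (3.10) holds almost surely. By Theorem 3.2(i),

$$\mathbf M_N(u_n)\to0,\qquad\mathbf M_N(D_n)\to0.$$

By (3.7), every limit sequence with $\bar D_0=0$ satisfies $\bar u_1^-\ge\bar u_0^+$ and $\bar u_2^+\ge\bar u_0^+$. By compactness, the negative parts of

$$u_{n+1}^--u_n^+\qquad\text{and}\qquad u_{n+2}^+-u_n^+$$

therefore have means tending to $0$. The means of these two sequences also tend to $0$, so the same holds for their absolute values. Now (3.9) follows from

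$$u_{n+1}+u_{n+2}=(u_{n+1}^+-u_{n+2}^-)+(u_{n+2}^+-u_n^+)+(u_n^+-u_{n+1}^-).$$

If $1\notin\sigma(B)$, then $\epsilon_n$ is bounded away from $0$. Hence $\mathbf M_N(u_n^+)\to0$, and so $\mathbf M_N(|u_n|)\to0$. □

**Remark 3.4.** (1) Suppose that $G$ is affine, $\theta_n=0$, $x_1\notin\Omega$ and $f\equiv q\notin\Omega$. At each step at most one value of $\beta_n$ leads into $\Omega$, so the run in Theorem 3.3 is almost surely infinite.

(2) Some excitation is needed. If $G$ is linear and the run stays in a reducing subspace on which $\Lambda$ is smaller, Theorem 3.2(i) on that subspace gives $\liminf H_N>\tau^*$.

(3) Randomness is used only to bound the density of unlucky indices, and the range of $X_n$ may be arbitrarily narrow. We do not know whether (3.9) holds for $X_n\equiv1$ and almost every initial point in finite dimensions.

In finite dimensions every range is closed. Theorems 3.2(iii) and 3.3 then give an exact criterion.

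**Corollary 3.5.** *Let $\dim\mathscr H_1<\infty$, assume $(A_1)$–$(A_5)$, and choose the parameters as in Theorem 3.3. Suppose that no eigenspace of $B$ with nonzero eigenvalue is orthogonal to $w$. Then, almost surely on infinite runs, $H_N\to\tau^*$ if and only if $I-\tau^*B$ has a unimodular eigenvalue other than $1$. When $V=I$ and $U$ is linear with least demicontractivity constant $k\in(0,1)$, one has $\tau^*=1-k$.*

Taking $U=I$ and $V\equiv b$ gives $B=A^*A$, and hence the next result.

**Corollary 3.6.** *Let $A\ne0$ be any bounded linear operator and $b\in\operatorname{ran}A$. Take $U=I$, $V\equiv b$, $f\equiv q$, and parameters as in Theorem 3.3. Suppose that $\|A\|^2$ lies in the support of the spectral measure of $A^*(Aq-b)$ with respect to $A^*A$. Then, almost surely on infinite runs,*

$$\|A\|^2=\lim_{N\to\infty}\frac2N\sum_{n=1}^N\frac1{\tau_n}.$$

## 4. Examples

The first example shows why we use the harmonic mean.

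**Example 4.1.** On $\mathbb R$, take $Ax=2x$, $Ux=-2x$, $Vx=-3x$ and $X_n\equiv1$, as in [8, Example 4.1]. Then $Gx=19x$, and Theorem 3.2(ii) gives $H_N\to2/19$ on every infinite run.

Now choose $f(x)=x/2+1$. By (3.2),

$$z_{n+2}\equiv z_n+2\eta_n(1+o(1))\pmod2.$$

Along each parity class, $z_n$ goes round $\mathbb R/2\mathbb Z$ with vanishing steps that are asymptotically equal within each turn. One turn takes $o(n)$ indices, so $z_n$ is uniformly distributed modulo $2$. By (3.5), $\limsup|z_n|\le1$. Thus $1/\tau_n=19|z_n|$ is uniformly distributed in $[0,19]$. The step sizes have no limit, and their arithmetic means tend to infinity.

The second example shows both alternatives of Corollary 3.5 for non-normal operators.

**Example 4.2.** Let $\mathscr H_1=\mathbb R^2\times\mathbb R^2$ and $\mathscr H_2=\mathbb R^2$. Put $A(x,y)=y$, $V(y_1,y_2)=(y_2/2,0)$ and $U(x,y)=(Jx,y)$, where $J$ is a quarter turn. Then $B=(I-J)\oplus(I-V)$, $\Lambda=2$ and $\sigma(B)=\{1,1\pm i\}$, with $1\pm i\in\mathcal C$.

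Suppose that the first component of $f(0)$ is nonzero and the parameters are as in Theorem 3.3. Then, almost surely on infinite runs, $\tau_n\to1$ along a set of density one. This limit differs from both $2/\|A\|^2=2$ and $2/\|B\|=\sqrt2$.

If the first factor is removed, then $B=I-V$, $\Lambda=4/3$ and $\sigma(B)=\{1\}$. Theorem 3.2(iii) now gives $\liminf H_N>\tau^*=3/2$ on every infinite run.
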